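# A note on the facets defined by generalized critical-set inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kozyreff and de Farias determined when the inequality of a maximal $d$-critical set, subject to an ordering hypothesis, defines a facet of a full-dimensional cardinality-constrained covering knapsack polytope with nonnegative data. We give a simpler proof. One exchange rule, together with four sets read off from the hypotheses, replaces their construction of $n$ linearly independent points. The ordering hypothesis is not needed.

*Keywords:* Cardinality constraint; Critical set; Facet; Polyhedral combinatorics

## 1. Introduction

Let $n$ and $K$ be positive integers and $N=\{1,\dots,n\}$. Keeping a single row $ax\ge b$ of a cardinality-constrained linear program gives the set

$$S=\{x\in[0,1]^n:\ ax\ge b \text{ and } x \text{ has at most } K \text{ positive coordinates}\}.$$

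We study $P=\operatorname{conv}(S)$ under the standing assumptions of Kozyreff and de Farias (2015):

**Assumption 1.** $a_1\ge\dots\ge a_n\ge0$, $b\ge0$, and $K\le n-1$.

**Assumption 2.** $a_1+\dots+a_K>b$ and $a_1+\dots+a_{K-1}+a_n\ge b$.

Critical-set inequalities are due to Bienstock (1996). Kozyreff and de Farias (2015, Proposition 6) extended them to $d$-critical sets and gave three conditions that decide, for a maximal set satisfying an ordering hypothesis, whether the inequality defines a facet. Theirs is the only proof known to us. For sufficiency it lists $n$ points in four families, whose feasibility and linear independence the reader must check.

Here we simplify that part by means of one observation: replacing an index of the support by a smaller, unused one preserves feasibility. For necessity we use the same three equations as Kozyreff and de Farias.

The tools are classical. Proving that an inequality defines a facet by finding all equations of its face is the indirect method; see Nemhauser and Wolsey (1988, Chapter I.4). The replacement property is the analogue of regularity in Hammer, Johnson, and Peled (1975). They, like Balas (1975) and Wolsey (1975), characterized the facets with 0–1 coefficients of the binary knapsack polytope. Chen and Zhu (2022) also exploit the order of the weights among variables with equal coefficients in order to recognize knapsack facets. We rely on none of these knapsack results.

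For $J\subseteq N$, we write $\overline J=N\setminus J$, $a(J)=\sum_{j\in J}a_j$ and $x(J)=\sum_{j\in J}x_j$. The incidence vector of $J$ is $\chi^J$. The set $J_t$ consists of the first $t$ elements of $J$, or all of them if $|J|<t$, and $\overline J_t$ means $(\overline J)_t$.

Section 2 checks that $P$ has full dimension. Section 3 proves the characterization, and Section 4 compares the two proofs.

## 2. Dimension

The following fact is part of Proposition 1 of Kozyreff and de Farias (2015). We prove it to keep the note self-contained.

**Proposition 1.** *Under Assumptions 1 and 2, $\dim P=n$.*

**Proof.** Let $\alpha x=\beta$ hold on $S$. The point $\chi^{N_K}$ stays in $S$ when any one of its positive coordinates is lowered slightly, so $\alpha_1=\dots=\alpha_K=0$ and $\beta=0$. For $j>K$, the point $\chi^{N_{K-1}\cup\{j\}}\in S$ then gives $\alpha_j=0$. □

Call a point of $S$ *tight* for a valid inequality if it satisfies it at equality. The face of the inequality is the convex hull of its tight points. By Proposition 1, a valid inequality with nonzero left-hand side therefore defines a facet iff every linear equation satisfied by all its tight points is a multiple of its own equation.

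## 3. Generalized critical-set inequalities

**Definition 1** (Kozyreff & de Farias, 2015)**.** For $2\le d\le K$, call $C\subseteq N$ *$d$-critical* when $|C|\ge d$ and

$$a(\overline C_{K-d})+a(C_d)<b. \tag{1}$$

Call it *maximal* when no set $C\cup\{j\}$ with $j\in\overline C$ is $d$-critical.

The *generalized critical-set inequality* of $C$ is

$$x(C)\le d-1. \tag{2}$$

Put $A=\overline C_{K-d+1}$ and

$$U=A\cup (C_d\setminus\{\min C\}),\qquad V=A\cup C_{d-2}\cup\{\max C\},\qquad W=A\cup C_{d-1}.$$

Each of $U,V,W$ has at most $K$ elements, exactly $d-1$ of them in $C$. The three conditions of Kozyreff and de Farias read

$$\text{(i)}\ \ a(U)\ge b,\qquad \text{(ii)}\ \ a(V)\ge b,\qquad \text{(iii)}\ \ a(W)>b.$$

Their ordering hypothesis is $\max A<\min C$. Both this hypothesis and the validity of (2) follow from (i).

**Proposition 2.** *Under Assumption 1, if $C$ is $d$-critical and (i) holds, then $A=\{1,\dots,K-d+1\}$ and (2) is valid for $P$.*

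**Proof.** Subtracting (1) from (i) gives $a(A)-a(\overline C_{K-d})>a_{\min C}\ge0$. So $\overline C$ has a $(K-d+1)$-th element, and that element precedes $\min C$. This is the first claim. A point $x\in S$ with $d$ or more positive coordinates in $C$ would now satisfy

$$ax\le a(C_d)+a(N_{K-d})=a(C_d)+a(\overline C_{K-d})<b,$$

which is impossible. □

The next statement is Proposition 6 of Kozyreff and de Farias (2015) without the ordering hypothesis.

**Proposition 3.** *Under Assumptions 1 and 2, let $2\le d\le K$ and let $C$ be a maximal $d$-critical set. Then (2) is valid and defines a facet of $P$ iff (i)–(iii) hold.*

**Proof.** *Sufficiency.* Inequality (2) is valid by Proposition 2. Call a set tight if its incidence vector is tight. By (i)–(iii), the sets $U$, $V$ and $W$ are tight. Let $\alpha x=\beta$ hold at all tight points.

> **Exchange rule.** Let $i<j$ be both in $C$ or both in $\overline C$. If some tight set contains $j$ but not $i$, then $\alpha_i=\alpha_j$.

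Indeed, since $a_i\ge a_j$, replacing $j$ by $i$ gives another tight set.

Applied to $U$ with $i=\min C$, the rule shows that $\alpha$ is constant on $C_d$. Applied to $V$ with $j=\max C$, it shows that $\alpha$ is constant on $C\setminus C_{d-2}$. These two sets overlap, so $\alpha$ has a single value $\lambda$ on $C$.

By (iii), $\chi^W$ stays tight when a coordinate in $A$ is lowered slightly, so $\alpha=0$ on $A$. If $\overline C\ne A$, let $j=\max\overline C$ and

$$Z=\overline C_{K-d}\cup(C\cup\{j\})_d.$$

Maximality says that $a(Z)\ge b$, so $\chi^Z\in S$. The validity of (2) forces $j\in Z$, and hence $Z$ is tight. By the rule, $\alpha$ is constant on $\overline C\setminus\overline C_{K-d}$, a set that meets $A$. Thus $\alpha=0$ on $\overline C$.

We conclude that $\alpha=\lambda\chi^C$, and evaluation at $\chi^W$ gives $\beta=\lambda(d-1)$. So (2) defines a facet.

*Necessity.* Let (2) be valid and define a facet. Rounding a point of $S$ up keeps it in $S$, so no point of $S$ has more than $d-1$ positive coordinates in $C$. A tight point $x$ therefore has $d-1$ ones in $C$, zeros in the rest of $C$, and at most $K-d+1$ positive coordinates in $\overline C$. Choosing the largest available weights gives

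$$ax\le a(U)\ \text{ if } x_{\min C}=0,\qquad ax\le a(V)\ \text{ if } x_{\max C}=1,\qquad ax\le a(W)\ \text{ always}.$$

If (i), (ii) or (iii) failed, all tight points would thus satisfy $x_{\min C}=1$, $x_{\max C}=0$ or $ax=b$, respectively. The first two equations are not multiples of $x(C)=d-1$, because $|C|\ge2$. Nor is the third, because $(a,b)=\mu(\chi^C,d-1)$ would give $\mu\ge0$ and $a(C_d)=\mu d\ge b$, contrary to (1). Hence (i)–(iii) hold. □

**Example 1.** Take $a=(11,10,8,7,6,5,2,1)$, $b=23$ and $K=4$, the data of Example 2 of Kozyreff and de Farias (2015). The set $C=\{4,\dots,8\}$ is maximal $4$-critical, and $A=\{1\}$. The proof that $x_4+\dots+x_8\le3$ defines a facet runs as follows.

| Hypothesis | Tight set | Weight | Consequence |
|---|---|---|---|
| (i) | $U=\{1,5,6,7\}$ | 24 | $\alpha_4=\alpha_5=\alpha_6=\alpha_7$ |
| (ii) | $V=\{1,4,5,8\}$ | 25 | $\alpha_6=\alpha_7=\alpha_8$ |
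| (iii) | $W=\{1,4,5,6\}$ | 29 | $\alpha_1=0$ |
| maximality | $Z=\{3,4,5,6\}$ | 26 | $\alpha_1=\alpha_2=\alpha_3$ |

## 4. Conclusions

The incidence vectors of $U$, $V$, $W$ and $Z$ occur among the points listed by Kozyreff and de Farias. The simplification is that these four sets are all one has to write down, whatever the value of $n$. The inequality $ax\ge b$ for each of them is itself a hypothesis, so no auxiliary weight inequalities have to be derived. The check of linear independence reduces to noting that two pairs of sets overlap. The argument also dispenses with the ordering hypothesis and with the preliminary fact that a maximal set contains $n$.
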